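\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{fullpage}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Nf}{\mathcal{N}}
\newcommand{\Once}{\mathsf{O}}
\newcommand{\Hist}{\mathsf{H}}
\newcommand{\Since}{\mathbin{\mathsf{S}}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Temporal Logic Monitors as Volterra Series:\\ the Sharp Rate for Bounded Formulas and Lipschitz Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Temporal Logic Monitors as Volterra Series}
\institute{}
\maketitle

\begin{abstract}
How many orders of a Volterra series does it take to model a temporal logic monitor?
Basnet and Abbas showed that robustness monitors have Volterra approximations, but gave no bound on the order, and had no general construction for the Since operation.
We work in their logic: past-time Signal Temporal Logic with bounded intervals, linear measurements as atoms, and no constant True.
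For every formula we construct a series of order $N$ whose error is $O(1/N)$, uniformly over all times and all signals with given bounds on amplitude and slew rate.
This rate is optimal for every formula whose robustness is not linear.
It also holds for bounded H\"older signals of any exponent $\alpha>1/2$, while for $\alpha\le 1/2$ the worst-case rate is $N^{-2\alpha+o(1)}$.
For formulas of bounded size and bounded Lipschitz signals, the order needed for a fixed small error grows with the horizon $T$ as $T^{1/2+o(1)}$ in the worst case.
\end{abstract}

\section{Introduction: The Order of a Monitor}

A robustness monitor turns a signal into a second signal, which says by how much a temporal logic specification is met or missed.
Basnet and Abbas~\cite{BA} proposed to study such a monitor like any other nonlinear filter.
One replaces it by a Volterra series and inspects the frequency responses $H_1,H_2,\ldots$ of that series.
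Their main theorem supports this replacement: the robustness of any formula of Bounded-Bandwidth Signal Temporal Logic (BB-STL) without the constant $\top$ can be approximated by finite Volterra series.

That theorem is qualitative.
An analysis has to stop at some order $N$, and the theorem does not say what is lost by stopping there.
One could expect the loss to be large.
A single disjunction already contains the function $|x|$, for which degree $N$ gives an error of order $1/N$~\cite{Bernstein}.
A temporal operation takes a maximum over a continuum of values.
In a nested formula such as $\Hist_{[0,T]}(\neg p\lor(q\Since_{[0,1]}r))$, approximating each operation and composing the results multiplies the orders.

We show that neither the continuum nor the nesting affects the rate.
For BB-STL formulas without $\top$, and signals of bounded amplitude, we prove the following.
\begin{itemize}
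\item On Lipschitz signals, and on H\"older signals of exponent above $1/2$, the best error at order $N$ is $\Theta(1/N)$ for every formula with nonlinear robustness (Thm.~\ref{thm:main}).
The approximant is a polynomial in delayed measurements, and the construction covers Since and arbitrary nesting.
\item For formulas of bounded size and Lipschitz signals, the constant in this rate grows at most like $T^{1/2+o(1)}$ in the horizon $T$. The exponent $1/2$ is optimal (Thm.~\ref{thm:horizon}).
\item For H\"older exponents $\alpha\le1/2$, the error is at most $N^{-2\alpha+o(1)}$ for every formula, and one fixed formula attains this exponent (Thm.~\ref{thm:rough}).
\item If the measurement kernels have bounded variation, the rate $1/N$ holds with no bound on the slew rate (Cor.~\ref{cor:ball}).
\end{itemize}
These results concern the order of the series.
The constants grow quickly with the size of the formula, and we do not claim that the series has few coefficients.

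\paragraph{Related Work.}
The closest result is the main theorem of~\cite{BA}.
It rests on the fading memory theorem of Boyd and Chua~\cite{BC}, whose proof uses the Stone--Weierstrass theorem and gives no rate.
Volterra expansions of analytic discrete-time filters are studied in~\cite{GO}, but nonlinear robustness operators are not analytic.
The works~\cite{PAM,GKL} smooth the robustness with explicit error bounds, using exponentials and logarithms rather than polynomials.
We know of no earlier rate for the Volterra approximation of general formulas.

Our method draws on quantum query complexity, where algorithms yield polynomials~\cite{BBCMW}.
Star-free languages can be decided with $\widetilde O(\sqrt n)$ quantum queries~\cite{AGS}; see~\cite{LS} for products in semigroups.
Recursions that pay about $\sqrt B$ for $B$ subproblems appear in~\cite{AJ,CKKSW}, and ours follows that pattern.
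Go\'cwin~\cite{Gocwin} showed that finding the maximum of a univariate $\alpha$-H\"older function within $\eps$ takes $\Theta(\eps^{-1/(2\alpha)})$ quantum queries.
Our Lemma~\ref{lem:bumps} uses the same reduction from the OR function as his lower bound.

In those models a query reveals a whole symbol or function value.
A polynomial, in contrast, needs degree of order $1/\eps$ just to compare one real sample with a threshold at margin $\eps$.
Paying this for every query leads to degree about $\eps^{-3/2}$, even for the maximum of a Lipschitz signal.
We reach $\eps^{-1}$ by measuring increments of the signal, which become cheaper as the recursion moves to shorter intervals.

Several other ingredients are known.
Our cascades are a max--min analogue of cascades of reset automata~\cite{KR}.
We also use the block method for sliding windows~\cite{vanHerk,GW}, the normal form for lattice polynomials~\cite{Goodstein}, composition of polynomials after error reduction~\cite{BNRW}, and a graded error schedule like that of robust phase estimation~\cite{KLY}.

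\section{Preliminaries: Robustness, Volterra Series and Polynomials}

\textit{Terminology.}
A \emph{signal} is a bounded continuous function on $\R$.
For vectors, $|\cdot|$ is the maximum norm.
For signals and sequences, $\|\cdot\|$ is the supremum norm.
On $\R\cup\{\pm\infty\}$ we write $\vee$ for maximum and $\wedge$ for minimum.
A \emph{max--min expression} is a finite expression built from these two operations, and its leaves are counted with repetition.
The length of a finite interval $J$ of integers is $\ell(J)=\max J-\min J$.
For $0<\gamma\le1$ and $M_1,M_2>0$, let
\[
K^\gamma_{M_1,M_2}=\{x:\R\to\R \mid \|x\|\le M_1,\ |x(t)-x(t')|\le M_2|t-t'|^\gamma\ \text{for all } t,t'\}.
\]
The case $\gamma=1$ is the class used in~\cite{BC,BA}.

\subsection{The Logic and its Robust Semantics}

A \emph{measurement kernel} is a non-zero function $f$ with $\|f\|_1\le1$.
It defines the measurement $\Nf_fx(t)=\int f(\tau-t)x(\tau)\,d\tau$.
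The operator $\Nf_f$ maps each $K^\gamma_{M_1,M_2}$ into itself.

\begin{definition}[BB-STL without $\top$~\cite{BA}]
\label{def:logic}
Formulas are built from atoms $p_f$ using $\neg$, $\lor$, $\land$, Once ($\Once_I$), Historically ($\Hist_I$) and Since ($\Since_I$), where $I=[a,b]$ and $0\le a\le b<\infty$.
The robustness is given by $\rho_{p_f}=\Nf_f$, $\rho_{\neg\varphi}=-\rho_\varphi$, $\rho_{\varphi\lor\psi}=\rho_\varphi\vee\rho_\psi$, $\rho_{\varphi\land\psi}=\rho_\varphi\wedge\rho_\psi$, and
\begin{gather*}
\rho_{\Once_I\varphi}x(t)=\sup_{t'\in t-I}\rho_\varphi x(t'),\qquad
\rho_{\Hist_I\varphi}x(t)=\inf_{t'\in t-I}\rho_\varphi x(t'),\\
\rho_{\varphi\Since_I\psi}x(t)=\sup_{t'\in t-I}\Big(\rho_\psi x(t')\wedge\inf_{t''\in(t',t]}\rho_\varphi x(t'')\Big),
\end{gather*}
with $\inf\emptyset=+\infty$.
\end{definition}

The \emph{size} of a formula is the number of nodes in its syntax tree.
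Its \emph{horizon} is the largest sum of right endpoints $b$ along a branch of that tree.
By induction, $\rho_\varphi$ is time-invariant and $1$-Lipschitz for $\|\cdot\|$, and $\rho_\varphi(\lambda x)=\lambda\rho_\varphi x$ for $\lambda\ge0$.

It is convenient to separate the logic from the measurements.
Let $y:\R\to\R^d$ be a signal, and attach to each atom $p$ a $1$-Lipschitz \emph{predicate} $\mu_p:\R^d\to\R$.
Put $r_py(t)=\mu_p(y(t))$, and define $r_\varphi y$ by the rules of Def.~\ref{def:logic}.
The operator $r_\varphi$ is again time-invariant and $1$-Lipschitz.
If $\varphi$ has kernels $f_1,\ldots,f_d$ and the predicates are the coordinate functions, then
\begin{equation}
\label{eq:factor}
\rho_\varphi x=r_\varphi(\Nf_{f_1}x,\ldots,\Nf_{f_d}x).
\end{equation}

\subsection{Volterra Series and the Error at Order $N$}

A \emph{Volterra series of order $N$} is an operator $V=V_0+\cdots+V_N$, where $V_0$ is a constant and
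\[
V_nx(t)=\int_{\R^n}x(t-\tau_1)\cdots x(t-\tau_n)\,h_n(d\tau)
\]
for finite signed measures $h_n$, possibly zero.
This allows both integrable kernels and the Dirac kernels used in~\cite{BA}.
For a set $K$ of signals, define
\[
E_N(\varphi,K)=\inf_{V\text{ of order }N}\ \sup_{x\in K}\|\rho_\varphi x-Vx\|.
\]

A polynomial of degree $N$ in delayed measurements is a Volterra series of order $N$ with integrable kernels.
Indeed, the monomial $\prod_{l=1}^n\Nf_{f_l}x(t-t_l)$ has kernel and frequency response
\begin{equation}
\label{eq:gfrf}
h_n(\tau)=\prod_{l=1}^nf_l(t_l-\tau_l),\qquad
H_n(\omega)=\prod_{l=1}^n\hat f_l(-\omega_l)\,e^{-\mathrm{i}\omega_lt_l},
\end{equation}
where $\hat f(\omega)=\int f(t)e^{-\mathrm{i}\omega t}dt$.

\subsection{Three Results on Polynomials}

We use the following published results without proof.

\begin{theorem}[\cite{Reichardt,BBCMW}]
\label{thm:formula}
Let $g:\{0,1\}^S\to\{0,1\}$ be given by an AND/OR formula in which each variable occurs once.
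There is a multilinear polynomial $P$ of degree $O(\sqrt S)$, with an absolute constant, such that $0\le P\le1$ and $|P-g|\le1/10$ on $\{0,1\}^S$.
\end{theorem}
Here $P$ is the acceptance probability of an optimal quantum query algorithm for $g$; see also~\cite[Thm.~1 and Lemma~1]{CKKSW}.
Once its existence is known, $P$ can be found by linear programming.

\begin{theorem}[V.~A.~Markov, see~\cite{Natanson}]
\label{thm:markov}
If $q(\lambda)=\sum_{j=0}^Na_j\lambda^j$ satisfies $|q|\le1$ on $[-1,1]$, then $|a_j|\le N^j/j!$ for all $j$.
\end{theorem}

\begin{theorem}[\cite{NS}]
\label{thm:ns}
Let $q$ be a real polynomial with $b_1\le q(j)\le b_2$ for $j=0,1,\ldots,n$.
If $|q'|\ge c>0$ somewhere in $[0,n]$, then $(\deg q)^2\ge cn/(c+b_2-b_1)$.
\end{theorem}

\section{The Rate of Volterra Approximation of BB-STL Formulas}

Our main result bounds the error at order $N$ from both sides.

\begin{theorem}[Sharp rate]
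\label{thm:main}
For every $\gamma\in(1/2,1]$ and $s\ge1$ there is a constant $C=C(s,\gamma)$ with the following property.
Let $M_1,M_2,T>0$ and $K=K^\gamma_{M_1,M_2}$.
Let $\varphi$ be a BB-STL formula without $\top$, of size at most $s$ and horizon at most $T$.
Then for all $N\ge1$,
\begin{equation}
\label{eq:main}
\frac{E_1(\varphi,K)}{22\,N}\ \le\ E_N(\varphi,K)\ \le\ C\,\frac{M_1+M_2T^\gamma}{N}.
\end{equation}
The upper bound is achieved by a polynomial in the measurements of $\varphi$ at $\lceil N^{1/\gamma}\rceil+1$ equally spaced delays in $[0,T]$.
Unless $\rho_\varphi$ is linear on $K$, we have $E_1(\varphi,K)>0$, and hence $E_N(\varphi,K)=\Theta(1/N)$.
\end{theorem}

A few comments are in order.
The constant $C$ depends neither on the kernels nor on the intervals of $\varphi$.
The frequency responses of the approximant are linear combinations of the products in~\eqref{eq:gfrf}.

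The lower bound is already non-trivial for $\varphi=\Once_{[a,b]}p_f$ with $a<b$.
For this formula, $\rho_\varphi x+\rho_\varphi(-x)$ is the oscillation of $\Nf_fx$ over the window.
It is positive when $x$ is a sinusoid of a frequency $\omega\ne0$ with $\hat f(\omega)\ne0$, so $\rho_\varphi$ is not linear.

The theorem of~\cite{BA} is stated for the linear space of smooth compactly supported signals.
Its proof covers that space by classes $K^1_{M_1,M_2}$ and uses a separate series on each class.
Thm.~\ref{thm:main} gives these series and bounds their orders.
The dependence on the class cannot be avoided.
If one series $V$ has bounded error on a linear space, then $\lambda\rho_\varphi x(t)-V(\lambda x)(t)$ is a polynomial in $\lambda$ that is bounded for $\lambda\ge0$.
It is therefore constant, and $\rho_\varphi=V_1$ is linear on that space.

We prove the upper bound in a form that also allows nonlinear predicates.

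\begin{proposition}
\label{prop:core}
Let $\gamma\in(1/2,1]$ and $M_1,M_2,T>0$.
Let $\varphi$ have size at most $s$, horizon at most $T$, and $1$-Lipschitz predicates on $\R^d$.
For $N\ge1$ put $D=\lceil N^{1/\gamma}\rceil$ and $\delta=T/D$.
There is a polynomial $Q$ of degree at most $N$ such that
\[
\big|r_\varphi y(t)-Q\big(y(t),y(t-\delta),\ldots,y(t-D\delta)\big)\big|\le C(s,d,\gamma)\,\frac{M_1+M_2T^\gamma}{N}
\]
for all $t$ and all $y\in(K^\gamma_{M_1,M_2})^d$.
\end{proposition}

The proof has two stages.
We first rewrite the monitor as a bounded number of forward and backward passes over the samples, a form that is preserved when time is cut into pieces.
We then build polynomials by recursion on these pieces.

\subsection{From Formulas to Cascades}

\begin{definition}[Cascade]
An $(m,k)$-\emph{cascade} on a finite integer interval $J$ maps an input $u:J\to\R^m$ to \emph{layers} $z_1,\ldots,z_k:J\to\R\cup\{\pm\infty\}$.
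Each layer is either forward or backward.
The value $z_r(i)$ is given by a max--min expression, which may depend on $r$ and $i$, with leaves of the following kinds:
\begin{itemize}
\item the constants $\pm\infty$, and terms $g(u(i))$ with $g:\R^m\to\R$ $1$-Lipschitz;
\item the values $z_{r'}(i)$ with $r'<r$;
\item $z_r(i-1)$ for a forward layer or $z_r(i+1)$ for a backward layer, if that position is in $J$.
\end{itemize}
An \emph{output} is one of the maps $u\mapsto z_r(i)$, or a constant $\pm\infty$.
For $k=0$ only the constants are outputs.
\end{definition}

An output $F$ is a max--min expression in the constants $\pm\infty$ and the terms $g(u(i))$.
Hence it is \emph{nonexpansive}: it is either a constant $\pm\infty$, or real-valued and $1$-Lipschitz.
For $c\in\R^m$ and $\theta\in\R$, the map $u\mapsto F(c+u)-\theta$ is again an output of an $(m,k)$-cascade on $J$.
To see this, replace every $g$ by $g(c+\cdot)-\theta$.

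\begin{lemma}
\label{lem:compile}
In the setting of Prop.~\ref{prop:core}, let $J=\{-D,\ldots,0\}$ and $\hat y(i)=y(\delta\max\{i,-D\})$.
There are integers $\tau_1,\ldots,\tau_n\ge0$ and an output $F$ of an $(nd,k)$-cascade on $J$ such that
\[
|r_\varphi y(0)-F(u)|\le s'M_2\delta^\gamma,\qquad\text{where } u(i)=(\hat y(i-\tau_1),\ldots,\hat y(i-\tau_n)),
\]
for all $y\in(K^\gamma_{M_1,M_2})^d$.
The numbers $n$, $k$ and $s'$ are bounded in terms of $s$ alone.
\end{lemma}

\begin{proof}
\textbf{One temporal operation.}
A time-invariant $1$-Lipschitz operator maps $y$ to a $\gamma$-H\"older signal with constant $M_2$, as one sees by comparing $y$ with its shifts.
So all real-valued signals below have this regularity.
For continuous $p$ and $q$, allowing also $p\equiv+\infty$, put
\[
\Sigma_{[a,b]}(p,q)(t)=\max_{a\le\sigma\le b}\Big(q(t-\sigma)\wedge\min_{0\le\sigma'\le\sigma}p(t-\sigma')\Big).
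\]
Once is $\Sigma_I(+\infty,q)$ and Historically is $-\Sigma_I(+\infty,-q)$.
By continuity, Since is $\Sigma_{[a,b]}(p,q)$ if $a>0$, and $q\vee\Sigma_{[0,b]}(p,q)$ if $a=0$.
Thus $r_\varphi y$ is built from the atoms by negation, $\vee$, $\wedge$ and $\Sigma$.
The number $s'$ of operations is bounded in terms of $s$, and the horizon is unchanged.

\textbf{Sampling.}
Replace $y$ by the sequence $y(i\delta)$, and $\Sigma_{[a,b]}$ by
\[
\Sigma'(p,q)(i)=\max_{a'\le j\le b'}\Big(q(i-j)\wedge\min_{0\le j'\le j}p(i-j')\Big),\qquad a'=\lfloor a/\delta\rfloor,\quad b'=\lfloor b/\delta\rfloor .
\]
The map $\sigma\mapsto\lfloor\sigma/\delta\rfloor$ sends $[a,b]$ onto $\{a',\ldots,b'\}$ and $[0,\sigma]$ onto $\{0,\ldots,\lfloor\sigma/\delta\rfloor\}$.
It moves each time instant by less than $\delta$.
So each $\Sigma$ adds at most $M_2\delta^\gamma$ to the error, and the other operations add nothing.
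The total error at the sample points is at most $s'M_2\delta^\gamma$.

Write $W_w$ for $\Sigma'$ with $a'=0$ and $b'=w$.
Then $W_0(p,q)=p\wedge q$, and in general
\[
\Sigma'(p,q)(i)=\big(-W_{a'}(+\infty,-p)(i)\big)\wedge W_{b'-a'}(p,q)(i-a').
\]
So the sampled monitor is built from atoms and $\pm\infty$ by negation, $\vee$, $\wedge$, delays, and operations $W_w$ with $w\ge1$.
The number of operations is still bounded in terms of $s$.
Let the \emph{reach} $R_\psi$ of such an expression $\psi$ be the largest sum of delays and widths $w$ along a branch.
The whole expression has reach at most $D$.
Its value at $0$ is therefore unchanged if we use $\hat y(i)$ in place of $y(i\delta)$, and we do so.

\textbf{Building the cascade.}
We claim that for every subexpression $\psi$ and integer $\tau\ge0$, some cascade on $J$ has last layer equal to $\psi(i-\tau)$ at all $i\in J$ with $i\ge-D+R_\psi$.
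Its input consists of delayed copies of $\hat y$.
The numbers of copies and layers are bounded in terms of the number of operations in $\psi$.
Taking the whole expression, $\tau=0$ and $i=0$ then proves the lemma.

An atom or a constant needs one layer.
For a negation, negate all layers; this exchanges $\vee$ with $\wedge$, $+\infty$ with $-\infty$, and $g$ with $-g$.
For $\vee$ and $\wedge$, stack the two cascades and add one layer.
A delay by $a'$ is handled by using $\tau+a'$.

Now let $\psi=W_w(p,q)$.
Stack the four cascades for $(p,\tau)$, $(q,\tau)$, $(p,\tau+w)$ and $(q,\tau+w)$, and call their last layers $p_0,q_0,p_1,q_1$.
Cut $J$ into blocks of $w$ positions, starting from the right end, so that only the leftmost block can be short.
Add the layers
\begin{align*}
P(i)&=p_0(i)\wedge P(i-1), & G(i)&=p_0(i)\wedge\big(q_0(i)\vee G(i-1)\big),\\
P'(i)&=p_1(i)\wedge P'(i+1), & G'(i)&=\big(q_1(i)\wedge P'(i)\big)\vee G'(i+1).
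\end{align*}
A value from outside the block of $i$ is replaced by $+\infty$ for $P$ and $P'$, and by $-\infty$ for $G$ and $G'$.
The last layer is $G\vee(P\wedge G')$.

Let $i\ge-D+R_\psi$.
Its block is a full block $\{i_*,\ldots,i_*+w-1\}$ with $i_*>-D+\max\{R_p,R_q\}$.
So $p_0,q_0,p_1,q_1$ are correct on this block.
By definition, $\psi(i-\tau)$ is the maximum over $i-w\le l\le i$ of
\[
q(l-\tau)\wedge\min_{l\le l'\le i}p(l'-\tau).
\]
The terms with $l\ge i_*$ have maximum $G(i)$.
For $l<i_*$, split the inner minimum at $i_*$.
The part over $\{i_*,\ldots,i\}$ is $P(i)$.
The index $l+w$ runs over $\{i,\ldots,i_*+w-1\}$, so the remaining factors have maximum $G'(i)$.
Hence the last layer equals $\psi(i-\tau)$.
\qed
\end{proof}

In the next lemma it is essential that the number of leaves is linear in the number of pieces.

\begin{lemma}
\label{lem:split}
Let $F$ be an output of an $(m,k)$-cascade on $J$, with $k\ge1$.
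Let $J$ be partitioned into at most $B$ intervals $J_l$.
Then $F$ is a max--min expression with at most $k2^kB$ leaves.
Each leaf is an output of an $(m,k-1)$-cascade on $J$, or an output of an $(m,k)$-cascade on some $J_l$ applied to $u|_{J_l}$.
\end{lemma}

\begin{proof}
Every max--min expression $\Psi(\zeta_1,\ldots,\zeta_n)$ with extended real coefficients has the normal form~\cite{Goodstein}
\begin{equation}
\label{eq:normal}
\Psi(\zeta)=\bigvee_{A\subseteq\{1,\ldots,n\}}\Big(\Psi(\chi_A)\wedge\bigwedge_{r\in A}\zeta_r\Big),
\end{equation}
where $\chi_A$ is $+\infty$ on $A$ and $-\infty$ elsewhere.
Indeed, comparison with a real $\theta$ commutes with $\vee$ and $\wedge$.
So $\Psi(\zeta)\ge\theta$ iff $\Psi(\chi_{A_\theta})\ge\theta$, where $A_\theta=\{r\mid\zeta_r\ge\theta\}$.
By monotonicity this holds iff $\Psi(\chi_A)\ge\theta$ for some $A\subseteq A_\theta$, which proves~\eqref{eq:normal}.

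If $F$ is constant or comes from a layer below $k$, it is a single leaf.
Otherwise $F=z_k(i_0)$, and by symmetry we may assume that layer $k$ is forward.
Setting $z_k(i)=z_k(i-1)$ for $i>i_0$, we may also assume $i_0=\max J$.
Number the pieces $J_1,\ldots,J_{B'}$ from left to right.

Each layer $r$ uses at most one value $\zeta_{l,r}$ from outside $J_l$ when it is computed on $J_l$.
Thus $z_k(\max J_l)=\Psi_l(\zeta_{l,1},\ldots,\zeta_{l,k})$ for a max--min expression $\Psi_l$ whose coefficients depend only on $u|_{J_l}$.
We set unused variables to $-\infty$.
Let $G_l$ and $P_l$ be the values of $\Psi_l$ with $\zeta_{l,k}$ replaced by $-\infty$ and $+\infty$, respectively.
By~\eqref{eq:normal} in one variable, $\Psi_l=G_l\vee(P_l\wedge\zeta_{l,k})$.
Since $\zeta_{l,k}=z_k(\max J_{l-1})$ for $l>1$,
\[
F=G_{B'}\vee\Big(P_{B'}\wedge\big(G_{B'-1}\vee(\cdots(G_2\vee(P_2\wedge G_1))\cdots)\big)\Big).
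\]
Each $G_l$ and each $P_l$ occurs at most once here.
Expand each of them by~\eqref{eq:normal} in the other $k-1$ variables, using at most $k2^{k-1}$ leaves.
The leaves $\zeta_{l,r}$ with $r<k$ are outputs of the first $k-1$ layers on $J$.
The other leaves are values of $\Psi_l$ at infinite constants, and these are outputs of $(m,k)$-cascades on $J_l$.
\qed
\end{proof}

\subsection{From Cascades to Polynomials}

We first decide the sign of an output up to a margin.
Below, $U$ is a subset of a finite-dimensional real vector space, and $c_1,\ldots,c_4$ are absolute constants.

\begin{definition}[Test]
An $\eps$-\emph{test} for $F:U\to\R\cup\{\pm\infty\}$ with error $\kappa$ is a polynomial $Q$ such that, on $U$,
\[
0\le Q\le1,\qquad F\ge\eps\implies Q\ge1-\kappa,\qquad F\le-\eps\implies Q\le\kappa .
\]
The error is $1/3$ unless stated otherwise.
\end{definition}

The error can be reduced from $1/3$ to $\kappa$ at the cost of a factor $O(\log(1/\kappa))$ in the degree.
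For this, replace $Q$ by $\sum_{j>n/2}\binom njQ^j(1-Q)^{n-j}$ with $n$ odd.
By Hoeffding's inequality, the new error is at most $e^{-n/18}$.

\begin{lemma}
\label{lem:compose}
Let $F$ be a max--min expression with at most $S$ leaves, $S\ge2$.
If each leaf has an $\eps$-test of degree at most $\Delta$ on $U$, then $F$ has an $\eps$-test of degree at most $c_1\sqrt S\,(\log S)\,\Delta$ on $U$.
\end{lemma}

\begin{proof}
Let $Q_j$ be a test for the leaf $F_j$, with error reduced to $1/(10S)$.
Let $g$ be the Boolean formula of the same shape as $F$, with a separate variable for each leaf.
Take $P$ from Thm.~\ref{thm:formula} and put $Q=P(Q_1,Q_2,\ldots)$.
This polynomial has the stated degree.
Since $P$ is multilinear, $Q(u)$ is the mean of $P(\xi)$ for independent bits $\xi_j$ with means $Q_j(u)$.
In particular $0\le Q\le1$ on $U$.

Suppose $F(u)\ge\eps$.
With probability at least $9/10$, every leaf with $F_j(u)\ge\eps$ has $\xi_j=1$.
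Then $g(\xi)=1$ by monotonicity, whatever the other bits are.
So $Q(u)\ge(9/10)^2>2/3$.
The case $F(u)\le-\eps$ is symmetric.
\qed
\end{proof}

The next lemma removes an unknown offset from the input.
Its cost is proportional to the size of the offset.

\begin{lemma}
\label{lem:offset}
Let $F$ be nonexpansive on sequences $J'\to\R^m$, and let $U'$ be a set of such sequences.
Suppose that for every $c\in\R^m$, the map $v\mapsto F(c+v)$ has an $\eps/2$-test of degree at most $\Delta$ on $U'$.
Let $c(\cdot)$ and $v(\cdot)$ be linear maps with $c(U)\subseteq[-\Omega,\Omega]^m$ and $v(U)\subseteq U'$, where $\Omega>0$.
Then $u\mapsto F(c(u)+v(u))$ has an $\eps$-test of degree at most $c_2(\Delta+m^2\Omega/\eps)$ on $U$.
\end{lemma}

\begin{proof}
Put $\eta=\eps/(2\Omega)$, $n=\lceil20\pi m/\eta\rceil$, and $\theta_j=2\pi j/n$ for $0\le j<n$.
The normalized Fej\'er kernel
\[
\Phi(\theta)=\Big(\frac{\sin(n\theta/2)}{n\sin(\theta/2)}\Big)^2=\frac1n\sum_{|l|<n}\Big(1-\frac{|l|}n\Big)e^{\mathrm{i}l\theta}
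\]
satisfies $\sum_j\Phi(\theta-\theta_j)=1$, and $\Phi(\theta)\le\pi^2/(n\theta)^2$ for $0<|\theta|\le\pi$.
The formula
\[
q_j(\cos\theta)=\tfrac12\big(\Phi(\theta-\theta_j)+\Phi(\theta+\theta_j)\big)
\]
defines polynomials of degree less than $n$, which are non-negative on $[-1,1]$ and sum to $1$.
If $|\cos\theta-\cos\theta_j|>\eta$, then both $\theta-\theta_j$ and $\theta+\theta_j$ are at distance more than $\eta$ from $2\pi\mathbb{Z}$.
So for $z\in[-1,1]$,
\begin{equation}
\label{eq:tail}
\sum_{j:\,|z-\cos\theta_j|>\eta}q_j(z)\le\frac{2\pi^2}{n^2}\sum_{l\ge0}\Big(\eta+\frac{2\pi l}n\Big)^{-2}\le\frac{2\pi^2}{(n\eta)^2}+\frac{\pi}{n\eta}\le\frac1{10m}.
\end{equation}

For $\mathbf j=(j_1,\ldots,j_m)$ let $c_{\mathbf j}=\Omega(\cos\theta_{j_1},\ldots,\cos\theta_{j_m})$.
Let $Q_{\mathbf j}$ be an $\eps/2$-test for $F(c_{\mathbf j}+\cdot)$ on $U'$ with error $1/10$ and degree $O(\Delta)$.
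Define
\[
Q(u)=\sum_{\mathbf j}\Big(\prod_{\nu=1}^mq_{j_\nu}\big(c(u)_\nu/\Omega\big)\Big)\,Q_{\mathbf j}(v(u)).
\]
Its degree is at most $O(\Delta)+m(n-1)$, and $n-1\le40\pi m\Omega/\eps$.
For $u\in U$ the products form a probability distribution on the indices $\mathbf j$, so $0\le Q(u)\le1$.
By~\eqref{eq:tail}, $|c(u)-c_{\mathbf j}|\le\eps/2$ with probability at least $9/10$.
If $F(c(u)+v(u))\ge\eps$, then $F(c_{\mathbf j}+v(u))\ge\eps/2$ for these $\mathbf j$.
Hence $Q(u)\ge(9/10)^2$.
The other case is symmetric.
\qed
\end{proof}

We can now carry out the recursion.
Cutting time into $B$ pieces costs a factor of about $\sqrt B$, while the increments of the input shrink by $B^{-\gamma}$.
This is the only place where $\gamma>1/2$ is needed.
For $L>0$ let
\[
U(J,L)=\{u:J\to\R^m\mid u(\min J)=0,\ |u(i)-u(i')|\le L|i-i'|^\gamma\ \text{for all } i,i'\in J\}.
\]

\begin{lemma}
\label{lem:recursion}
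Fix $m\ge1$ and $\gamma\in(1/2,1]$.
For each $k\ge0$ there is a constant $C_k$ such that, for all $J$, $L$ and $\eps>0$, every output of an $(m,k)$-cascade on $J$ has an $\eps$-test on $U(J,L)$ of degree at most $C_kL\,\ell(J)^\gamma/\eps$.
\end{lemma}

\begin{proof}
We use induction on $k$, starting from $C_0=0$.
Let $k\ge1$.
For an integer $B\ge2$ put $S=k2^kB$ and $Z=c_1\sqrt S\log S$.
Since $\gamma>1/2$, we can fix $B$ so large that $2c_2ZB^{-\gamma}\le1/2$.
Set
\[
C_k=2Z\,(c_2m^2+C_{k-1}).
\]
We prove the bound by a second induction on $\ell(J)$, for all cascades and all $L$ and $\eps$ at once.
Let $F$ be an output and put $R=L\,\ell(J)^\gamma/\eps$.

\textbf{Base case.}
Suppose $R<1$, which includes $\ell(J)=0$.
Then $F$ is an infinite constant, or $|F(u)-F(0)|<\eps$ on $U(J,L)$.
The constant $1$ is a test if $F(0)\ge0$, and the constant $0$ is a test otherwise.

\textbf{Inductive case.}
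Suppose $R\ge1$.
Cut $J$ into pieces of $\lfloor\ell(J)/B\rfloor+1$ positions, the last one possibly shorter.
There are at most $B$ pieces $J_l$, and $\ell(J_l)\le\ell(J)/B<\ell(J)$.
Lemma~\ref{lem:split} writes $F$ as a max--min expression with at most $S$ leaves.

A leaf with $k-1$ layers has an $\eps$-test of degree at most $C_{k-1}R$.
Any other leaf has the form $F'(c(u)+v(u))$, where $F'$ is an output of an $(m,k)$-cascade on $J_l$ and
\[
c(u)=u(\min J_l)\in[-R\eps,R\eps]^m,\qquad v(u)=u|_{J_l}-c(u)\in U(J_l,L).
\]
Every translate $F'(c+\cdot)$ is again such an output.
By the second induction, it has an $\eps/2$-test on $U(J_l,L)$ of degree at most $2C_kB^{-\gamma}R$.
Lemma~\ref{lem:offset} then gives the leaf an $\eps$-test of degree at most $c_2(2C_kB^{-\gamma}+m^2)R$.
By Lemma~\ref{lem:compose}, $F$ has an $\eps$-test of degree at most
\[
Z\big(2c_2C_kB^{-\gamma}+c_2m^2+C_{k-1}\big)R\le\Big(\frac{C_k}2+\frac{C_k}2\Big)R=C_kR,
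\]
as required.
\qed
\end{proof}

It remains to pass from signs to values without losing a logarithm.

\begin{lemma}
\label{lem:values}
Let $F:U\to\R$ be bounded and let $\Gamma>0$.
Suppose that for all $\theta\in\R$ and $\eps>0$, the map $F-\theta$ has an $\eps$-test of degree at most $\Gamma/\eps$ on $U$.
Then for every $N\ge1$, some polynomial of degree at most $N$ is within $c_3\Gamma/N$ of $F$ on $U$.
\end{lemma}

\begin{proof}
Take an interval of length $\lambda_0>0$ containing $F(U)$, and put $\lambda_j=(2/3)^j\lambda_0$.
Fix $n\ge0$ and run the following random search in stages $j=0,\ldots,n-1$.
At stage $j$ the current interval has length $\lambda_j$ and some midpoint $\theta$.
Take a $\lambda_j/6$-test $Q$ for $F-\theta$ with error $\kappa_j=2^{j-n-1}$.
Keep the upper two thirds of the interval with probability $Q(u)$, and the lower two thirds otherwise.
At the end, return the midpoint of the last interval.

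The expected result is a finite linear combination of products with one factor $Q$ or $1-Q$ per stage.
So it is a polynomial in $u$, of degree at most
\[
\sum_{j<n}O(n-j+1)\,\frac{\Gamma}{\lambda_j}=\frac{\Gamma}{\lambda_n}\sum_{j<n}O(n-j+1)\Big(\frac23\Big)^{n-j}\le\frac{c_4\Gamma}{\lambda_n}.
\]
The probability that $F(u)$ is discarded at stage $j$ is at most $\kappa_j$.
In that event the result is still within $\lambda_j$ of $F(u)$.
So the polynomial differs from $F(u)$ by at most
\[
\frac{\lambda_n}2+\sum_{j<n}\kappa_j\lambda_j\le\frac{\lambda_n}2+\frac{\lambda_n}2\sum_{l\ge1}\Big(\frac34\Big)^l=2\lambda_n .
\]
Choose the largest $n$ with $c_4\Gamma/\lambda_n\le N$.
If there is none, choose $n=0$, which gives a constant polynomial.
In both cases $\lambda_{n+1}<c_4\Gamma/N$, so the error is at most $3c_4\Gamma/N$.
\qed
\end{proof}

\begin{proof}[of Prop.~\ref{prop:core}]
Take $J$, $F$ and $u$ from Lemma~\ref{lem:compile}, and put $m=nd$ and $L=M_2\delta^\gamma$.
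The input $u$ lies in the set $U$ of sequences with $\|u\|\le M_1$ and $|u(i)-u(i')|\le L|i-i'|^\gamma$.
Also $L\,\ell(J)^\gamma=M_2T^\gamma$.
The output $F$ approximates a finite quantity, so it is real-valued, $1$-Lipschitz, and bounded on $U$.

Apply Lemma~\ref{lem:recursion} with margin $\eps/2$ to the maps $F(c+\cdot)-\theta$.
Then apply Lemma~\ref{lem:offset} with $c(u)=u(-D)$, $v(u)=u-c(u)$ and $\Omega=M_1$.
This gives the hypothesis of Lemma~\ref{lem:values} with
\[
\Gamma=c_2\big(2C_kM_2T^\gamma+m^2M_1\big).
\]
So a polynomial of degree at most $N$ is within $c_3\Gamma/N$ of $F$ on $U$.
Its variables are coordinates of $y(0),y(-\delta),\ldots,y(-D\delta)$.
The sampling error is at most $s'M_2\delta^\gamma\le s'M_2T^\gamma/N$.
This proves the bound at $t=0$.
The bound at other times follows by shifting $y$.
\qed
\end{proof}

\subsection{Why No Nonlinear Formula Does Better}

The lower bound comes from positive homogeneity.
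On inputs of small amplitude, the high-order terms of a good approximant are negligible.
Scaling such inputs back up produces an approximant of low order.

\begin{lemma}
\label{lem:scaling}
Let $K$ be a bounded convex set of signals with $K=-K$.
For every formula $\varphi$ and all $1\le n\le N$,
\[
n\,E_n(\varphi,K)\le22\,N\,E_N(\varphi,K).
\]
\end{lemma}

\begin{proof}
Let $V=V_0+\cdots+V_N$ have error $E$ on $K$.
Fix $x\in K$ and $t$, and put
\[
q(\lambda)=V(\lambda x)(t)-2V(\lambda x/2)(t)=\sum_{j=0}^N(1-2^{1-j})\,V_jx(t)\,\lambda^j.
\]
For every real $\lambda$ we have $\rho_\varphi(\lambda x)=2\rho_\varphi(\lambda x/2)$.
Hence $|q|\le3E$ on $[-1,1]$.
Thm.~\ref{thm:markov} gives
\[
|V_jx(t)|\le6E\,N^j/j!\le6E\,(eN/j)^j\qquad(j\ge2).
\]
Now take $\lambda=n/(2eN)$ and the series $V'=\sum_{j=0}^n\lambda^{j-1}V_j$, which has order $n$.
Since $\rho_\varphi x=\lambda^{-1}\rho_\varphi(\lambda x)$,
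\[
|\rho_\varphi x(t)-V'x(t)|\le\frac1\lambda\Big(E+6E\sum_{j>n}2^{-j}\Big)\le\frac{4E}\lambda=\frac{8eNE}n .
\]
Finally, $8e<22$.
\qed
\end{proof}

\begin{proof}[of Thm.~\ref{thm:main}]
The formula has $d\le s$ kernels, and its measurements lie in $K$.
The upper bound follows from Prop.~\ref{prop:core} together with~\eqref{eq:factor} and~\eqref{eq:gfrf}.
The lower bound is Lemma~\ref{lem:scaling} with $n=1$.
If $E_1(\varphi,K)=0$, then $\rho_\varphi$ is a uniform limit of affine maps on $K$, so it is affine on $K$.
Since $\rho_\varphi0=0$, it is linear there.
\qed
\end{proof}

\section{Other Regimes: Long Horizons and Rough Signals}

We now show that the exponent $1/2$ in Thm.~\ref{thm:main} cannot be lowered, either as a power of $T$ or as a smoothness threshold.
Both facts follow from one property of the Once operation: it must notice a single pulse that can occur in many places.

\begin{lemma}
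\label{lem:bumps}
Let $0<\alpha\le1$ and $0<h\le T/3$.
Let $f\ge0$ be a measurement kernel with $\int_{-h}^0f\ge w>0$.
Put $A=\min\{M_1,M_2h^\alpha\}$ and $n=\lfloor T/(3h)\rfloor$.
If $N^2<wn/4$, then $E_N(\Once_{[0,T]}p_f,K^\alpha_{M_1,M_2})\ge Aw/4$.
\end{lemma}

\begin{proof}
Place $n$ non-overlapping trapezoidal pulses of height $A$ in $[-T,0]$.
Each pulse rises, stays flat and falls for a time $h$ each.
For $\xi\in\{0,1\}^n$, let $x_\xi$ be the sum of the pulses selected by $\xi$.
Then $|x_\xi(t)-x_\xi(t')|\le A\min\{1,|t-t'|/h\}\le M_2|t-t'|^\alpha$, so $x_\xi\in K^\alpha_{M_1,M_2}$.
The robustness at time $0$ is $0$ for $\xi=0$.
For $\xi\ne0$ it lies in $[Aw,A]$, as one sees by measuring at the right end of a plateau.

Suppose that a series $V$ of order $N$ has error $E<Aw/4$.
The map $\xi\mapsto Vx_\xi(0)$ is a polynomial of degree at most $N$.
The average of a product of $l$ distinct bits over all $\xi$ with $j$ ones is $\binom jl/\binom nl$.
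So the average of $Vx_\xi(0)$ over these $\xi$ is a polynomial $q(j)$ of degree at most $N$.
We have $q(1)-q(0)\ge Aw/2$, so $q'\ge Aw/2$ somewhere in $[0,1]$.
The values $q(0),\ldots,q(n)$ lie in $[-E,A+E]$, an interval of length at most $3A/2$.
Thm.~\ref{thm:ns} gives $N^2\ge wn/(w+3)\ge wn/4$, a contradiction.
\qed
\end{proof}

\subsection{Dependence on the Horizon}

\begin{theorem}
\label{thm:horizon}
Let $K=K^1_{M_1,M_2}$, $T>0$, $\Lambda=M_2T/M_1$ and $N\ge1$.
\begin{enumerate}
\item[(a)] For every $\eta\in(0,1/2]$ and every formula $\varphi$ of size at most $s$ and horizon at most $T$,
\[
E_N(\varphi,K)\le C(s,\eta)\,M_1(1+\Lambda)^{1/2+\eta}/N .
\]
\item[(b)] Let $\Lambda\ge15$, and let $f$ be the uniform probability density on $[-M_1/M_2,0]$. Then, with an absolute constant $c>0$,
\[
E_N(\Once_{[0,T]}p_f,K)\ge c\,M_1\min\{1,\sqrt\Lambda/N\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
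(a) Put $\gamma=1/2+\eta$.
For $x\in K$,
\[
|x(t)-x(t')|\le\min\{2M_1,M_2|t-t'|\}\le2M_1(M_2/M_1)^\gamma|t-t'|^\gamma .
\]
Apply Thm.~\ref{thm:main} with this H\"older constant.

(b) Use Lemma~\ref{lem:bumps} with $\alpha=1$, $h=M_1/M_2$ and $w=1$.
Then $A=M_1$ and $n=\lfloor\Lambda/3\rfloor\ge5$.
Let $n_0\ge1$ be the largest integer with $n_0^2<n/4$, so that $n_0\ge\sqrt n/4\ge\sqrt{\Lambda/96}$.
For $N\le n_0$ the error is at least $M_1/4$.
For $N>n_0$, Lemma~\ref{lem:scaling} shows that it is at least $n_0M_1/(88N)$.
\qed
\end{proof}

\subsection{Dependence on the Smoothness of the Signal}

Each $K^\alpha_{M_1,M_2}$ lies between two scalar multiples of $K^\alpha_{1,1}$, and $E_N(\varphi,\lambda K)=\lambda E_N(\varphi,K)$ for $\lambda>0$.
So the choice $M_1=M_2=1$ below affects only the constants.

\begin{theorem}
\label{thm:rough}
Let $0<\alpha\le1/2$ and $K=K^\alpha_{1,1}$.
\begin{enumerate}
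\item[(a)] For every formula $\varphi$ and every $\eta>0$, $E_N(\varphi,K)=O(N^{-2\alpha+\eta})$.
\item[(b)] Let $f(t)=1/(|t|\log^2(e/|t|))$ on $[-1,0)$, and $f=0$ elsewhere. For all large $N$,
\[
E_N(\Once_{[0,1]}p_f,K)\ge\tfrac1{12}\,N^{-2\alpha}(\log N)^{-1-2\alpha}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Fix $\gamma\in(1/2,1]$, and let $T>0$ bound the horizon.
For $x\in K$ and $h>0$ put $x_h(t)=h^{-1}\int_0^hx(t-\sigma)\,d\sigma$.
Then $\|x-x_h\|\le h^\alpha$ and
\[
|x_h(t)-x_h(t')|\le\min\{|t-t'|^\alpha,h^{\alpha-1}|t-t'|\}\le h^{\alpha-\gamma}|t-t'|^\gamma .
\]
Let $V$ be the series given by Thm.~\ref{thm:main} for the class $K^\gamma_{1,h^{\alpha-\gamma}}$.
The map $x\mapsto Vx_h$ is again a Volterra series of order $N$.
Its error on $K$ is at most $h^\alpha+C(1+h^{\alpha-\gamma}T^\gamma)/N$.
For $h=N^{-1/\gamma}$ this is $O(N^{-\alpha/\gamma})$.
Now take $\gamma$ close enough to $1/2$.

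(b) For $0<h\le1$ we have $\int_{-h}^0f=1/\log(e/h)$, and in particular $\|f\|_1=1$.
Use Lemma~\ref{lem:bumps} with $T=1$ and $h=(N\log N)^{-2}$.
For large $N$ we may take $w=1/(3\log N)$, and $n\ge1/(6h)$.
Then $wn/4\ge N^2(\log N)/72>N^2$ for large $N$, so the error is at least $h^\alpha w/4$.
\qed
\end{proof}

For $1/2<\gamma<1$, the upper bound of Thm.~\ref{thm:main} could not follow from Lipschitz continuity and finite memory alone.
Take the pulses of Lemma~\ref{lem:bumps} with $\alpha=\gamma$, $M_1=M_2=T=1$ and $h=1/(3N+3)$, so that $n=N+1$.
Consider the time-invariant $1$-Lipschitz operator
\[
\mathcal{R}x(t)=\min_{\xi\text{ of even weight}}\ \max_{-1\le\sigma\le0}|x(t+\sigma)-x_\xi(\sigma)|.
\]
The value $\mathcal{R}x_\xi(0)$ is $0$ for even weight and $h^\gamma$ for odd weight.
A polynomial of degree less than $n$ has the same average on these two halves of $\{0,1\}^n$.
So every series of order $N$ has error at least $(3N+3)^{-\gamma}/2$ for this operator.

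\subsection{Dropping the Bound on the Slew Rate}

Prop.~\ref{prop:core} requires regularity of the measurements only.
The kernels can supply this regularity when the monitored signal does not.

\begin{corollary}
\label{cor:ball}
Let $K$ be the set of all signals with $\|x\|\le M_1$, and let $\gamma\in(1/2,1]$.
Let $\varphi$ have size at most $s$ and horizon at most $T$, where $T>0$.
Suppose that each kernel $f$ of $\varphi$ satisfies $\|f(\cdot+\sigma)-f\|_1\le L_0|\sigma|^\gamma$ for all $\sigma$.
Then for all $N\ge1$,
\[
\frac{E_1(\varphi,K)}{22\,N}\le E_N(\varphi,K)\le C(s,\gamma)\,\frac{M_1(1+L_0T^\gamma)}N .
\]
\end{corollary}

\begin{proof}
For $x\in K$, every measurement $\Nf_fx$ lies in $K^\gamma_{M_1,L_0M_1}$.
Apply Prop.~\ref{prop:core} and Lemma~\ref{lem:scaling}.
\qed
\end{proof}

Kernels of bounded variation satisfy the hypothesis with $\gamma=1$.
This includes the Gaussian kernels used in the experiments of~\cite{BA}.

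\section{Conclusions}

On bounded Lipschitz signals, every nonlinear BB-STL monitor without $\top$ is approximated by Volterra series at the rate $\Theta(1/N)$, the rate of a single disjunction.
Since operations and nesting change only the constant.
Delays followed by a polynomial, the structure fitted numerically in~\cite{BA}, are enough to attain this rate, and the signals need be neither smooth nor compactly supported.

Some questions remain open.
Thms.~\ref{thm:horizon} and~\ref{thm:rough} determine the exponents but leave factors $T^{o(1)}$ and $N^{o(1)}$.
In particular, we do not know whether the rate $1/N$ holds at H\"older exponent exactly $1/2$.
The best dependence of the constants on the size of the formula is also unknown.

\end{document}
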